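# The sharp gain constant of edge-based predefined-time consensus under switching among connected undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ single integrators with bounded disturbances on a network that switches arbitrarily among connected undirected graphs with weights at least one. Each edge applies a nondecreasing law $\phi$ with $\gamma=\int_0^\infty ds/\phi(s)<\infty$ and a sign term that dominates the disturbances. The edge gains are symmetric and at least $\kappa$. We prove that consensus is reached by time $T_c$ if $\kappa\ge\frac12\lfloor n^2/4\rfloor\gamma/T_c$. If the unit-weight path is one of the topologies, no smaller constant works for all of the usual two-power laws. The constant of Aldana-López et al. is then at least of order $n^3$. Without disturbances and sign term, the static path is the slowest network for every law, and our gain exceeds the least gain it needs by a factor of at most $\pi^2/8$. For switching grids of fixed dimension we obtain the optimal order of the gain.

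## 1. Introduction

Formation control, distributed estimation and resource allocation all require agents to agree on a value through local exchanges [9]. When agreement is one stage of a longer task, it must be completed by a deadline $T_c$, whatever the initial states are.

Two kinds of protocols meet such a deadline. The first uses time-varying gains and needs a shared clock [8]. The second is autonomous and rests on fixed-time stability [4]. In its edge-based form, it applies a nonlinear law $\phi$ to the difference across each edge [5–7]. The standard choices are the *power laws*

$$\phi(s)=(\alpha s^p+\beta s^q)^k,\qquad \alpha,\beta,p,q,k>0,\quad kp<1<kq. \tag{1}$$

The worst settling time of $\dot s=-\phi(s)$ is $\gamma=\int_0^\infty ds/\phi(s)$, which was computed for (1) in [3]. For a network, the known conditions on the gain $\kappa$ have the form

$$\kappa\ge C\,\gamma/T_c. \tag{2}$$

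The closest work is by Aldana-López, Gómez-Gutiérrez, Defoort, Sánchez-Torres and Muñoz-Vázquez [1, Theorem 6]. Under arbitrary switching and bounded disturbances, they obtain $C=M/\lambda_2^*$, where $M$ counts edges and $\lambda_2^*$ is the least algebraic connectivity. The sequel [2] treats more laws, without disturbances. For $k=1$ it reduces $M$ to $M^\vartheta$, where $\vartheta=\frac{(1-p)(q-1)}{2(q-p)}$. On a path with $n$ agents these constants have orders $n^3$ and $n^{2+\vartheta}$. Both conditions are only sufficient; see [10] for the distinction between sufficient and tight deadlines. To our knowledge, the best constant in (2) has not been determined.

We work with connected undirected graphs, weights at least one and symmetric edge gains. Put

$$C_n=\tfrac12\lfloor n^2/4\rfloor,\qquad \lambda_P=2-2\cos(\pi/n).$$

The results are the following.

1. With a sign term no larger than that of [1], the constant $C_n$ is sufficient for every family of topologies (Theorem 1). If the family contains the unit-weight path, no smaller constant works for all power laws (Corollary 1).
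2. In the nominal case, without disturbances and sign term, the static path is the slowest network for every law (Theorem 2). The exact constant on the path lies between $1/\lambda_P$ and $C_n$. These bounds differ by a factor of at most $\pi^2/8$, and both are best possible (Theorem 3).
3. Degree bounds and isoperimetric inequalities give other constants, which have the optimal order on switching grids of fixed dimension (Theorem 4 and Corollary 2).

The proofs replace the Euclidean Lyapunov function of [1, 2] by polyhedral functions of the sums of the largest states. Such sums appear in the consensus analysis of Hendrickx and Tsitsiklis [11]. They also appear in the mixing bounds of Lovász and Simonovits [12], which suggested Theorem 4. Theorem 2 is a network analogue of the concentration comparison for nonlinear diffusion [13]. For asymptotic averaging in discrete time, quadratic upper and lower bounds are known [14, 15]. Cut conditions on the sign term are also known [16, 17], and we claim no novelty for that ingredient.

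Section 2 fixes the notation, and Section 3 contains the results and proofs. Section 4 compares them with earlier conditions, and Section 5 concludes. Auxiliary facts are collected in the Appendix.

## 2. Preliminaries

### 2.1. Graph theory

Let $n\ge2$, and let $\mathcal F$ be a finite family of connected undirected graphs on $\{1,\dots,n\}$ with edge weights $a_{ij}\ge1$. A switched network $\mathcal X_{\sigma(t)}$ is any measurable choice of a member of $\mathcal F$ at each time. No dwell time is assumed.

The least algebraic connectivity in $\mathcal F$ is $\lambda_2^*$. The unit-weight path is $P_n$, and $\lambda_2(P_n)=\lambda_P\le\pi^2/n^2$.

For a graph $\mathcal X$ and a nonempty proper vertex set $A$, let $\partial A$ be the set of edges with exactly one end in $A$. Put $\omega_{\mathcal X}(A)=\sum_{ij\in\partial A}\sqrt{a_{ij}}$, and define

$$C(\mathcal F)=\max_{\mathcal X\in\mathcal F,\,A}\frac{|A|(n-|A|)}{2\,\omega_{\mathcal X}(A)},\qquad Z(\mathcal F)=\max_{\mathcal X\in\mathcal F,\,A}\frac{\sqrt{|A|(n-|A|)/n}}{\omega_{\mathcal X}(A)}.$$

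**Lemma 1.** *We have $C(\mathcal F)\le C_n$ and $Z(\mathcal F)\le\min\{\sqrt{2C_n/n},\,1/\sqrt{\lambda_2^*}\}$. For unit weights, also $C(\mathcal F)\le n/(2\lambda_2^*)$.*

*Proof.* Connectivity gives $\omega_{\mathcal X}(A)\ge1$, and $|A|(n-|A|)\le2C_n$. The Rayleigh quotient of $\mathbf 1_A-\frac{|A|}{n}\mathbf 1$ gives

$$\sum_{ij\in\partial A}a_{ij}\ge\lambda_2^*\,|A|(n-|A|)/n.$$

The left side is at most $\omega_{\mathcal X}(A)^2$, and it equals $\omega_{\mathcal X}(A)$ for unit weights. ∎

### 2.2. On fixed-time and predefined-time stability

**Definition 1.** A law $\phi:[0,\infty)\to[0,\infty)$ is *admissible* if it is continuous, nondecreasing, positive on $(0,\infty)$, and $\gamma=\gamma(\phi)=\int_0^\infty ds/\phi(s)<\infty$.

Every power law is admissible. We allow $\phi(0)>0$, so adding a nonnegative constant to an admissible law gives an admissible law. All laws below are admissible. The next comparison lemma is standard.

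**Lemma 2.** *Let $V\ge0$ be locally absolutely continuous, and let $c>0$. If $\dot V\le-c\,\phi(V)$ almost everywhere on $\{V>0\}$, then $V(t)=0$ for all $t\ge\gamma/c$.*

*Proof.* By Lemma A.1, $\dot V=0$ almost everywhere on $\{V=0\}$, so $V$ is nonincreasing. While $V>0$, the quantity $\int_0^{V}ds/\phi(s)\in(0,\gamma)$ decreases at rate at least $c$. ∎

## 3. Main results

### 3.1. Problem statement

The agents obey $\dot x_i=u_i+d_i(t)$, where $d$ is measurable and $\|d(t)\|_2\le L$. The protocol is

$$u_i=\sum_{j\in\mathcal N_i(\mathcal X_{\sigma(t)})}\kappa_{ij}\sqrt{a_{ij}}\,\big[\phi(|e_{ij}|)+\zeta\big]\operatorname{sign}(e_{ij}),\qquad e_{ij}=\sqrt{a_{ij}}\,(x_j-x_i). \tag{3}$$

Here $\mathcal N_i$ is the neighbor set and $\zeta\ge0$. The gains satisfy $\kappa_{ij}=\kappa_{ji}\ge\kappa>0$ and may depend on the active graph.

Solutions are understood in the sense of Filippov [18]. They are locally absolutely continuous and satisfy the equations almost everywhere. When $e_{ij}=0$, the value $\operatorname{sign}(e_{ij})=-\operatorname{sign}(e_{ji})$ may be any number in $[-1,1]$. Solutions exist for all $t\ge0$, because $x^Tu\le0$.

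The *settling time* is the least $T$ such that $x_1(t)=\dots=x_n(t)$ for all $t\ge T$. Under disturbances the common value may drift. The problem is to find the least gain for which $T\le T_c$ for all initial states, switching signals and disturbances.

**Remark 1.** The assumption $a_{ij}\ge1$ is a normalization. If the least weight is $a$, replace $a_{ij}$, $\phi(s)$ and $\zeta$ by $a_{ij}/a$, $\sqrt a\,\phi(\sqrt a\,s)$ and $\sqrt a\,\zeta$. This leaves (3) unchanged and divides $\gamma$ by $a$.

**Remark 2.** In [1] the gains carry an agent index, but the closed-loop model analyzed there places them on the edges, as (3) does. Unequal agent gains are treated in Proposition 1.

### 3.2. A robust gain condition

Order the states as $x_{(1)}\ge\dots\ge x_{(n)}$, breaking ties arbitrarily. Let $A_r$ be the set of the first $r$ agents in this order, and let $\bar x$ be the mean. Define

$$S_r(x)=\max_{|A|=r}\sum_{i\in A}(x_i-\bar x),\qquad g_r(x)=x_{(r)}-x_{(r+1)}.$$

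The maximum is attained at $A_r$. Moreover $S_0=S_n=0$ and $g_r=2S_r-S_{r-1}-S_{r+1}$. The sign term will be required to satisfy

$$\kappa\zeta\ge L\,Z(\mathcal F). \tag{4}$$

**Lemma 3.** *Assume (4). For almost every $t$ and every $r$ with $g_r(x(t))>0$,*

$$\dot S_r\le-\kappa\sum_{ij\in\partial A_r}\sqrt{a_{ij}}\,\phi(|x_i-x_j|)\le-\kappa\,\omega_{\mathcal X_{\sigma(t)}}(A_r)\,\phi(g_r).$$

*Proof.* By Lemma A.1, $\dot S_r=\sum_{i\in A_r}(\dot x_i-\dot{\bar x})$ almost everywhere. The inputs sum to zero, and the edges inside $A_r$ cancel.

An edge from $i\in A_r$ to $j\notin A_r$ has $x_i-x_j\ge g_r>0$. It contributes at most $-\kappa\sqrt{a_{ij}}\,[\phi(x_i-x_j)+\zeta]$. The disturbances contribute

$$d^T\big(\mathbf 1_{A_r}-\tfrac rn\mathbf 1\big)\le L\sqrt{r(n-r)/n}.$$

By (4), the terms containing $\zeta$ absorb this contribution. ∎

We now construct the Lyapunov functions. Given $z_1,\dots,z_{n-1}>0$, put

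$$Y_r=\sum_{\ell=1}^{n-1}G_{r\ell}z_\ell,\qquad G_{r\ell}=\frac{\min(r,\ell)\,(n-\max(r,\ell))}{n}.$$

This is the unique solution of $2Y_r-Y_{r-1}-Y_{r+1}=z_r$ with $Y_0=Y_n=0$. The function

$$V_z(x)=\max_{1\le r<n}\frac{S_r(x)}{Y_r}$$

is nonnegative and vanishes exactly at consensus. Its useful property is that the states have a large gap at every index where the maximum is attained.

**Lemma 4.** *Suppose that $r$ attains the maximum in $V_z(x)$. For every integer $1\le h\le\min(r,n-r)$,*

$$x_{(r-h+1)}-x_{(r+h)}\ge V_z(x)\sum_{|\ell-r|<h}\Big(1-\frac{|\ell-r|}{h}\Big)z_\ell .$$

*In particular, $g_r\ge z_rV_z$.*

*Proof.* We have $S_r=V_zY_r$ and $S_{r\pm h}\le V_zY_{r\pm h}$. Hence

$$h\,(x_{(r-h+1)}-x_{(r+h)})\ge(S_r-S_{r-h})-(S_{r+h}-S_r)\ge V_z\,(2Y_r-Y_{r-h}-Y_{r+h}).$$

Summing second differences shows that the last bracket equals $\sum_{|\ell-r|<h}(h-|\ell-r|)z_\ell$. ∎

Assume (4). By Lemmas 3, 4 and A.1, at almost every time with $V_z>0$, every maximizing index $r$ satisfies

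$$\dot V_z=\frac{\dot S_r}{Y_r}\le-\kappa\,\frac{\omega_{\mathcal X_{\sigma(t)}}(A_r)}{Y_r}\,\phi(z_rV_z). \tag{5}$$

**Theorem 1.** *Let $\phi$ be admissible. If (4) holds and*

$$\kappa\ge C(\mathcal F)\,\gamma/T_c,$$

*then protocol (3) reaches consensus by time $T_c$ for every initial state, switching signal and disturbance with $\|d\|_2\le L$. In particular, for every family $\mathcal F$ it is enough that*

$$\kappa\ge\frac{\lfloor n^2/4\rfloor}{2}\,\frac{\gamma}{T_c}\qquad\text{and}\qquad\kappa\zeta\ge\frac{L\sqrt n}{2}.$$

*If $d=0$, the consensus value is the initial average.*

*Proof.* Take $z_r=1$ for all $r$, so that $Y_r=r(n-r)/2$. Then (5) gives $\dot V_z\le-\kappa\phi(V_z)/C(\mathcal F)$, and Lemma 2 applies. The second assertion follows from Lemma 1, and the last from $\sum_iu_i=0$. ∎

**Remark 3.** Theorem 6 of [1] requires $\kappa\ge M\gamma/(\lambda_2^*T_c)$ and $\kappa\zeta\ge L/\sqrt{\lambda_2^*}$, where $M\ge n-1$. By Lemma 1, these conditions imply those of Theorem 1 for every unit-weight family.

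### 3.3. The slowest network and the optimal constant

On the static path with gain $\kappa$, $\zeta=0$ and $d=0$, the closed loop is

$$\dot y_r=J_{r-1}-J_r,\qquad J_r=\kappa\phi(|v_r|)\operatorname{sign}(v_r),\qquad v_r=y_r-y_{r+1}. \tag{6}$$

The last two formulas hold for $1\le r<n$, and we set $J_0=J_n=0$ and $v_0=v_n=0$. Thus $\dot v_r=J_{r-1}-2J_r+J_{r+1}$ for $1\le r<n$.

**Lemma 5.** *If $0\le v_r(0)\le s$ for all $r$, then $0\le v_r(t)\le s$ for all $r$ and $t\ge0$. Moreover, $0\le J_r\le\kappa\phi(v_r)$ almost everywhere.*

*Proof.* Note that $v_r<v_\ell$ implies $J_r\le J_\ell$. Almost everywhere, the derivative of $\sum_r(v_r-s)_+$ is a sum over the maximal runs $a\le r\le b$ on which $v_r>s$. Each run contributes

$$(J_{a-1}-J_a)+(J_{b+1}-J_b)\le0.$$

Hence $v_r\le s$ is preserved. The same argument for $-y$, with $s=0$, gives $v_r\ge0$.

Where $v_r>0$, we have $J_r=\kappa\phi(v_r)>0$. Where $v_r=0$ and $1\le r<n$, we have $J_r\le\kappa\phi(0)$, and $\dot v_r=0$ almost everywhere. Along a run of zero gaps, $J$ therefore interpolates linearly between two nonnegative values. ∎

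**Theorem 2.** *Assume (4), and let $x$ be any solution under protocol (3). Let $y$ solve (6), where $y(0)$ is the decreasing rearrangement of $x(0)$. Then*

$$S_r(x(t))\le S_r(y(t))\qquad\text{for all } r \text{ and all } t\ge0.$$

*In particular, $x$ settles no later than $y$.*

*Proof.* By Lemma 5, $y$ stays ordered, and $\frac{d}{dt}S_r(y)=-J_r\ge-\kappa\phi(v_r)$. Let $E_r=S_r(x)-S_r(y)$ and $E=\max_{0\le r\le n}E_r$. Then $E\ge0$ and $E(0)=0$.

At a time when $E>0$, let $r$ be the smallest maximizing index. Then $1\le r<n$ and $E_{r-1}<E_r\ge E_{r+1}$, so

$$g_r(x)-v_r=2E_r-E_{r-1}-E_{r+1}>0.$$

Thus $g_r(x)>v_r\ge0$, and Lemma 3 applies. At almost every such time,

$$\dot E=\dot E_r\le-\kappa\phi(g_r(x))+\kappa\phi(v_r)\le0.$$

Hence $E\equiv0$. Finally, $S_1$ is nonnegative and vanishes exactly at consensus. ∎

Let $T^*(\mathcal F,\phi)$ be the supremum of the settling times when $\kappa_{ij}=1$, $\zeta=0$ and $d=0$. By rescaling time, the least uniform gain that meets the deadline in the nominal case is $T^*(\mathcal F,\phi)/T_c$. Write $T_n(\phi)=T^*(\{P_n\},\phi)$. Theorem 2 gives

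$$T^*(\mathcal F,\phi)\le T_n(\phi),\quad\text{with equality if }P_n\in\mathcal F.$$

**Theorem 3.** *For every admissible law,*

$$\frac{\gamma}{\lambda_P}\le T_n(\phi)\le C_n\gamma\le\frac{\pi^2}{8}\,\frac{\gamma}{\lambda_P}, \tag{7}$$

*and*

$$T_n(\phi)\ge C_n\,\frac{s}{\phi(s)}\qquad\text{for all }s>0. \tag{8}$$

*For the power law (1), also*

$$T_n(\phi)\le\Big[\frac1{kq}+\frac\pi2\Big(1-\frac1{kq}\Big)\Big]\frac{\gamma}{\lambda_P}. \tag{9}$$

*Over the power laws, and hence over all admissible laws, $T_n(\phi)/\gamma(\phi)$ has infimum $1/\lambda_P$ and supremum $C_n$.*

*Proof.* The upper bounds in (7) follow from Theorem 1 and $\lambda_P\le\pi^2/n^2$. For the lower bounds, let $y$ solve (6) with $\kappa=1$ and $v_1(0)=\dots=v_{n-1}(0)=s$. Let $T$ be its settling time, and put $f_r=\sin(\pi r/n)$.

*Lower bound in (7).* For $\varepsilon>0$, define

$$\Theta_\varepsilon(v)=\int_0^v\frac{d\xi}{\phi(\xi)+\varepsilon},\qquad F=\sum_{r=1}^{n-1}f_r^2\,\Theta_\varepsilon(v_r),\qquad U_r=J_r+\varepsilon.$$

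By Lemma 5, $U_r>0$ almost everywhere. Also $\frac d{dt}\Theta_\varepsilon(v_r)=\dot v_r/U_r$ almost everywhere. This is the chain rule where $v_r>0$, and both sides vanish almost everywhere on $\{v_r=0\}$. Lemmas A.2 and A.3 give

$$\dot F=\sum_{r=1}^{n-1}f_r^2\,\frac{U_{r-1}-2U_r+U_{r+1}}{U_r}\ge-\lambda_P\sum_{r=1}^{n-1}f_r^2 .$$

Since $F(0)=\Theta_\varepsilon(s)\sum_rf_r^2$ and $F(T)=0$, we get $T\ge\Theta_\varepsilon(s)/\lambda_P$. Let $\varepsilon\to0$ and then $s\to\infty$.

*Proof of (8).* For $r=\lfloor n/2\rfloor$ we have $S_r(y(0))=s\,r(n-r)/2=C_ns$. By Lemma 5, $\frac d{dt}S_r(y)=-J_r\ge-\phi(s)$. Hence $T\ge C_ns/\phi(s)$.

*Proof of (9).* Put $\theta=1/(kq)\in(0,1)$ and $z_r=\theta f_r+1-\theta\in(0,1]$. Since $p<q$, Bernoulli's inequality gives

$$\phi(z_rV)\ge z_r^{kq}\phi(V)\ge f_r\,\phi(V).$$

By Lemma A.3,

$$Y_r=\theta\frac{f_r}{\lambda_P}+(1-\theta)\frac{r(n-r)}2\le\Big[\theta+\frac\pi2(1-\theta)\Big]\frac{f_r}{\lambda_P}.$$

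Insert both estimates in (5), use $\omega\ge1$, and apply Lemma 2.

*Optimality.* Take $\phi(s)=s^p+s^q$. With $p=1/2$ and $q\downarrow1$, (7) and (9) show that $T_n/\gamma\to1/\lambda_P$.

For the supremum, fix $s\in(0,1)$. Splitting the integral at $1$ gives $\gamma\le\frac1{1-p}+\frac1{q-1}$. By (8),

$$\frac{T_n(\phi)}{\gamma}\ge\frac{C_n\,s}{(s^p+s^q)\,\gamma}. \tag{10}$$

As $p\downarrow0$ and $q\to\infty$, the lower limit of the right side is at least $C_ns$. Now let $s\uparrow1$. ∎

The constant $C_n$ remains optimal in the presence of the sign term.

**Corollary 1.** *Let $P_n\in\mathcal F$, and fix $L\ge0$, $T_c>0$ and $C>0$. Conditions (2) and (4) guarantee consensus by time $T_c$ for all power laws if and only if $C\ge\frac12\lfloor n^2/4\rfloor$.*

*Proof.* Sufficiency is Theorem 1. Suppose that $C<C_n$. Choose $s,p,q$ so that the right side of (10) exceeds $C$. Set all gains equal to $\kappa=C\gamma/T_c$, and take any $\zeta$ satisfying (4).

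For $H>0$, the power law $\phi_H(\xi)=H^{1-p}\xi^p+H^{1-q}\xi^q$ has the same $\gamma$ as $\xi^p+\xi^q$. Take $d=0$ and the static path, and apply (8) to the admissible law $\phi_H+\zeta$ at the point $Hs$. The worst settling time is at least

$$\frac{C_n\,s}{\kappa\,(s^p+s^q+\zeta/H)},$$

which exceeds $T_c$ for large $H$. ∎

**Example 1.** Take $n=10$, $T_c=1$ and the parameters $\alpha=1$, $\beta=2$, $p=1.5$, $q=3$, $k=0.5$ used in [1]. Then $\gamma\approx4.997$. By Theorem 1, the choice $\kappa=62.5$ with $\kappa\zeta\ge1.59L$ works for every family. If the family contains $P_{10}$, the condition of [1] requires $\kappa>459$. In the nominal case, (7) shows that no uniform gain below $51$ works for such a family.

### 3.4. Networks with an isoperimetric inequality

When degrees are bounded, most edges of a large cut join agents whose ranks are far apart. The next theorem exploits this.

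**Theorem 4.** *Suppose that every vertex of every graph in $\mathcal F$ has at most $\Delta$ neighbors. Suppose also that $|\partial A|\ge c_{|A|}$ in all these graphs, where $c_1,\dots,c_{n-1}$ is a positive concave sequence. Then the first assertion of Theorem 1 holds with $C(\mathcal F)$ replaced by*

$$C'=8\Delta\max_{1\le r<n}\frac1{c_r}\sum_{\ell=1}^{n-1}\frac{G_{r\ell}}{c_\ell}.$$

*If $|\partial A|\ge\eta|A|^{1-1/\nu}$ for $1\le|A|\le n/2$, with $\eta>0$ and $\nu\ge1$, one can take $C'\le16\nu\Delta\,\eta^{-2}(n/2)^{2/\nu}$.*

*Proof.* Put $z_\ell=4\Delta/c_\ell$ and $w_\ell=\min(\ell,n-\ell)$. Let $r$ attain the maximum in $V_z>0$, and set $h=1+\lfloor c_r/(4\Delta)\rfloor$. Since $c_r\le|\partial A_r|\le\Delta w_r$, we have $h\le w_r$.

The reciprocal of a positive concave sequence is convex. The weights in Lemma 4 are symmetric about $r$ and sum to $h$. Therefore

$$x_{(r-h+1)}-x_{(r+h)}\ge h\,z_rV_z\ge V_z .$$

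The $2(h-1)$ agents ranked strictly between $r-h+1$ and $r+h$ meet at most $2(h-1)\Delta\le c_r/2$ edges. So at least $c_r/2$ edges of $\partial A_r$ have $|x_i-x_j|\ge V_z$. Since $g_r\ge z_rV_z>0$, Lemma 3 gives, almost everywhere on $\{V_z>0\}$,

$$\dot V_z\le-\frac{\kappa c_r}{2Y_r}\phi(V_z)\le-\frac{\kappa}{C'}\phi(V_z).$$

Lemma 2 proves the first claim.

For the second, take the concave sequence $c_r=\eta w_r^{1-1/\nu}$. Then use

$$G_{r\ell}\le w_r,\qquad \frac{w_r}{c_r}\le\frac{(n/2)^{1/\nu}}{\eta},\qquad \sum_{\ell=1}^{n-1}\frac1{c_\ell}\le\frac{2\nu(n/2)^{1/\nu}}{\eta}.\qquad ∎$$

**Corollary 2.** *Let $m\ge2$, and let $\mathcal F$ consist of arbitrarily relabelled copies of the unit-weight grid $\{1,\dots,m\}^\nu$. For every admissible law,*

$$\frac{m^2}{\pi^2}\,\gamma\le T^*(\mathcal F,\phi)\le32\,\nu^2m^2\,\gamma .$$

*Under (4), the constant $32\nu^2m^2$ in (2) also suffices with disturbances.*

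*Proof.* Here $n=m^\nu$. Bollobás and Leader [19] proved that, for $1\le|A|\le n/2$,

$$|\partial A|\ge\min_{1\le j\le\nu}\ j\,|A|^{1-1/j}m^{\nu/j-1}.$$

Each term equals $j\frac{|A|}{m}(n/|A|)^{1/j}$, which is at least $|A|^{1-1/\nu}$. Apply Theorem 4 with $\eta=1$ and $\Delta=2\nu$.

For the lower bound, keep one grid fixed and take a solution $y$ on $P_m$. Give the state $y_r(t)$ to every agent whose first coordinate is $r$. This is a solution on the grid, so (7) yields $T^*\ge T_m(\phi)\ge m^2\gamma/\pi^2$. ∎

### 3.5. Unequal agent gains

If each agent has its own gain, the average is no longer conserved. The quadratic order survives, at the cost of a factor of two.

**Proposition 1.** *In (3), replace $\kappa_{ij}$ by constants $\kappa_i\ge\kappa$. Let $\phi$ be admissible with $s\phi(s)$ convex, as holds for all power laws [1, Appendix]. If $\kappa\ge2C_n\gamma/T_c$ and $\kappa\zeta\ge L\sqrt{2C_n/n}$, then consensus is reached by time $T_c$.*

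*Proof.* Put $m_i=\kappa/\kappa_i\le1$ and $\mu=\sqrt{2C_n/n}$. Let $\hat x$ be the $m$-weighted mean of $x$, and let $R=\big(\sum_im_i(x_i-\hat x)^2\big)^{1/2}$. The weighted mean minimizes this sum, and $x-\bar x\mathbf 1=\sum_rg_r(\mathbf 1_{A_r}-\frac rn\mathbf 1)$. Hence

$$R\le\|x-\bar x\mathbf 1\|_2\le\mu\sum_rg_r .$$

Almost everywhere,

$$R\dot R=\sum_im_i(x_i-\hat x)\dot x_i\le-\kappa\sum_{\text{edges }ij}|e_{ij}|\big[\phi(|e_{ij}|)+\zeta\big]+LR .$$

As in [14], each $|x_i-x_j|$ is the sum of the gaps that the edge spans, and every gap is spanned by some edge. The sum over edges is therefore at least $\sum_rg_r[\phi(g_r)+\zeta]$. Since $\kappa\zeta\ge L\mu$, the terms containing $\zeta$ absorb $LR$.

The quantity $W=R/(\mu(n-1))$ is at most the mean gap. Jensen's inequality gives $R\dot R\le-\kappa(n-1)W\phi(W)$. Thus, almost everywhere on $\{W>0\}$,

$$\dot W\le-\frac{\kappa\,\phi(W)}{\mu^2(n-1)}\le-\frac{\kappa\,\phi(W)}{2C_n}.$$

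Lemma 2 applies. ∎

## 4. Comparison and discussion

Table 1 lists the constant $C$ in (2) for unit-weight graphs that all have $M$ edges. The grid has side $m$ and fixed dimension $\nu$. The second row restates [2, Lemma 5 and Theorem 3] for a fixed law. That result multiplies $\beta$ by $M^{(q-1)/2}$, and $\gamma$ is proportional to $\beta^{-(1-p)/(q-p)}$.

**Table 1.** Gain constants under arbitrary switching.

| Result | Laws | Disturbances | Paths | Grids (order) |
|---|---|---|---|---|
| [1, Theorem 6] | (1) | yes | $(n-1)/\lambda_P$ | $m^{2+\nu}$ |
| [2] | (1) with $k=1$ | no | $(n-1)^\vartheta/\lambda_P$ | $m^{2+\nu\vartheta}$ |
| Theorem 1, Corollary 2 | all admissible | yes | $\frac12\lfloor n^2/4\rfloor$ | $m^2$ |
| Necessary (Theorem 3, Corollary 2) | each admissible | nominal case | $1/\lambda_P$ | $m^2$ |

Table 2 evaluates the path column.

**Table 2.** Values of $C$ on the path. The column for [2] uses $p=1/2$ and $q=2$.

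| $n$ | [1] | [2] | Theorem 1 | Lower bound (7) |
|---|---|---|---|---|
| 10 | 91.9 | 14.7 | 12.5 | 10.2 |
| 100 | $1.00\cdot10^5$ | 2179 | 1250 | 1013 |
| 1000 | $1.01\cdot10^8$ | $3.20\cdot10^5$ | $1.25\cdot10^5$ | $1.01\cdot10^5$ |

For a particular law, an estimate below $C_n\gamma$ is possible, as (9) shows when $kq$ is close to one. By (7), however, no nominal estimate for a family containing $P_n$ can go below $(8/\pi^2)C_n\gamma$.

We prove exact optimality for families containing $P_n$, and optimality in order for grids. For other families $C(\mathcal F)$ need not be optimal. In particular, spectral estimates can be smaller for well-connected graphs or very unequal weights. We do not know whether the factor of two in Proposition 1 can be removed.

## 5. Conclusion

For the edge-based protocol with symmetric gains, under arbitrary switching among connected undirected graphs with weights at least one, the best constant valid for all topologies and all admissible laws is $\frac12\lfloor n^2/4\rfloor$. It requires only the number of agents, and it tolerates bounded disturbances under the cut condition (4). In the nominal case the static path is the slowest network for every law, and its least gain is determined within the factor $\pi^2/8$. The best constant for an arbitrary prescribed family is left open.

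## Appendix A. Some useful facts and inequalities

**Lemma A.1.** *A locally absolutely continuous function has derivative zero almost everywhere on its zero set. Almost everywhere, the derivative of a maximum of finitely many such functions equals the derivative of each function that attains the maximum.*

*Proof.* A zero at which the derivative exists and is nonzero is isolated, and there are at most countably many isolated zeros. Apply this to the difference between the maximum and each function. ∎

The next lemma is the classical discrete Picone inequality.

**Lemma A.2.** *If $U_0,\dots,U_n>0$ and $f_0=f_n=0$, then*

$$\sum_{r=1}^{n-1}f_r^2\,\frac{U_{r-1}-2U_r+U_{r+1}}{U_r}\ge-\sum_{r=0}^{n-1}(f_{r+1}-f_r)^2 .$$

*Proof.* The left side equals

$$\sum_{r=0}^{n-1}\Big(f_r^2\frac{U_{r+1}}{U_r}+f_{r+1}^2\frac{U_r}{U_{r+1}}-f_r^2-f_{r+1}^2\Big).$$

The first two terms in each bracket sum to at least $2f_rf_{r+1}$. ∎

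**Lemma A.3.** *Let $f_r=\sin(\pi r/n)$. For $1\le r<n$,*

$$2f_r-f_{r-1}-f_{r+1}=\lambda_Pf_r,\qquad \frac{r(n-r)}2\le\frac{\pi f_r}{2\lambda_P}.$$

*Moreover, $\sum_{r=0}^{n-1}(f_{r+1}-f_r)^2=\lambda_P\sum_{r=1}^{n-1}f_r^2$.*

*Proof.* The first identity is the addition formula for the sine, and the last follows by summation by parts. For $0\le\xi\le1/2$,

$$\sin\pi\xi\ge\pi\xi(1-\pi^2\xi^2/6)\ge\pi\xi(1-\xi).$$

By symmetry, $\sin\pi\xi\ge\pi\xi(1-\xi)$ on $[0,1]$. Hence $r(n-r)\le n^2f_r/\pi\le\pi f_r/\lambda_P$. ∎
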